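# Achievable Regret of Horizon-Independent Strategies in Nonparametric Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the horizon $n$ is known, the normalized maximum likelihood distribution attains the minimax log-loss regret $R_n$. In the multinomial model, a strategy that does not know $n$ must pay more, but the additional cost can be kept bounded. We determine this cost in infinite dimension. For every convex set of means in the Gaussian sequence model, we construct a horizon-independent strategy with regret at most $R_n+\frac12\ln R_n+(1+o(1))\ln\ln R_n$. Our main theorem shows that both additional terms are necessary for every convex set whose minimax regret grows like $n^\alpha$ with $0<\alpha<1/2$. This covers Sobolev and Hölder balls and classes of monotone or convex functions. If the horizon is known to be at most $N$, the cost is $\frac12\ln R_N+O(1)$. Examples show that neither convexity nor the restriction on $\alpha$ can be dropped.

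**Keywords:** on-line learning, normalized maximum likelihood, unknown horizon, nonparametric models, intrinsic volumes

## 1. Introduction

The normalized maximum likelihood (NML) distribution minimizes the worst-case regret of coding, or of prediction under log-loss, for sequences of a given length $n$ (Shtarkov, 1987). Its predictions depend on $n$, which an on-line predictor rarely knows. The minimax regret $R_n$ is thus a benchmark that such a predictor may be unable to meet.

For parametric models, much is known about this difficulty. Bartlett et al. (2013) classified the one-dimensional exponential families in which the conditional NML does not depend on the horizon. Watanabe et al. (2013) conjectured that, for a large class of models, no horizon-independent strategy has regret $R_n+o(1)$. Watanabe and Roos (2015) proved this for the multinomial model and asked for precise results in other model classes. In the multinomial model the obstruction is mild. The Jeffreys mixture has regret $R_n+O(1)$, and a prior that varies slowly with $n$ removes the remaining constant (Xie and Barron, 2000; Watanabe and Roos, 2015). Takeuchi and Barron (2024) give horizon-dependent priors for more general families.

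For nonparametric models, work has concentrated on the order of $R_n$ at a fixed horizon (e.g., Cesa-Bianchi and Lugosi, 2001; Jia et al., 2025). Closest to our setting is Mourtada (2023), who expressed $R_n$ for convex Gaussian models through intrinsic volumes and characterized its order in metric terms. When the horizon is unknown, the standard remedy is to mix the NML distributions of the horizons at which $R_n$ passes successive integers. This gives regret $R_n+\ln R_n+O(\ln\ln R_n)$. We know of no earlier lower bound showing that the additional term must diverge in a nonparametric model. The cost of an unknown horizon has also been studied for bounded losses (Luo and Schapire, 2014; Harvey et al., 2020) and for e-processes (Corenflos, 2026), where the notions of regret are different.

We determine this cost for all convex Gaussian models whose regret grows at a polynomial rate below $\sqrt n$. The restriction is a natural one, because a finite minimax regret in a Gaussian model is always $O(\sqrt n)$. Our main theorem (Theorem 4) states that every horizon-independent strategy has regret at least

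$$R_n+\tfrac12\ln R_n+\ln\ln R_n-O(1)$$

for infinitely many $n$. Theorem 7 attains this value at all $n$, up to a term of order $\ln\ln\ln R_n$, for every convex model. Neither result needs symmetry, product structure or a smooth boundary. In particular, they apply to classes for which $R_n$ itself is known only up to a constant factor.

The lower bound rests on the fact that data drawn from the NML distribution reveal the horizon for which it was designed, to a relative accuracy of $R_n^{-1/2}$. We extract the horizon from a quantity that is almost conserved along the data sequence. A horizon-independent strategy must therefore divide its probability among about $\sqrt{R_n}$ essentially disjoint distributions at each scale. Section 5 gives examples and shows that the hypotheses are needed.

## 2. Preliminaries

Let $\Theta\subset\ell^2$ be nonempty. Under the parameter $\theta\in\Theta$, the observations $x_1,x_2,\dots$ are independent with law $N(\theta,I)$. This is the Gaussian sequence model, or equivalently the white noise model for a class of functions. We take densities with respect to the law for $\theta=0$, whose expectation is written $\mathbb E$.

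Under this reference law we write $x_i=Y_i-Y_{i-1}$, where the coordinates of $(Y_t)_{t\ge0}$ are independent standard Brownian motions with filtration $(\mathcal F_t)$. For real $t>0$, put

$$M_t=\sup_{\theta\in\Theta}\exp\Big(\langle\theta,Y_t\rangle-\frac t2|\theta|^2\Big),\qquad C_t=\mathbb EM_t,\qquad R_t=\ln C_t,\qquad f_t=\frac{M_t}{C_t}.$$

In infinite dimension, the supremum is over a countable dense subset, and inequalities between densities hold almost everywhere. We assume throughout that $R_t<\infty$. For integer $n$, $f_n$ is the NML density and $R_n$ is the minimax regret. Being a supremum of martingales, $M_t$ is a submartingale. We write $P_T$ for the law with density $f_T$ on $\mathcal F_T$, and $\mathbb E_T$ for its expectation.

A *horizon-independent strategy* is a sequence of densities $g(x^n)$, each a marginal of the next. Thus $g(x^n)$ is an $\mathcal F_n$-martingale with mean one. Its *excess regret* is

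$$\Delta_n(g)=\operatorname*{ess\,sup}_{x^n}\ln\frac{M_n}{g(x^n)}-R_n .$$

The strategy is asymptotically minimax if $\Delta_n(g)\to0$. The cost of knowing only that $N'\le n\le N$ is

$$\Lambda(N',N)=\inf_g\max_{N'\le n\le N}\Delta_n(g).$$

Most of the analysis concerns the case where the model is a polytope $K\subset\mathbb R^D$. No constant will depend on $D$. Let $\Pi$ be the Euclidean projection onto $K$, and define

$$\bar Y_t=Y_t/t,\qquad \hat\theta_t=\Pi(\bar Y_t),\qquad \xi_t=\bar Y_t-\hat\theta_t,\qquad J_t=\nabla\Pi(\bar Y_t),\qquad d_t=\operatorname{tr}J_t .$$

Here $\hat\theta_t$ is the maximum likelihood estimator. Almost surely, $J_t$ is the orthogonal projection onto the direction space of the smallest face containing $\hat\theta_t$. Hence $J_t\xi_t=0$, and $d_t$ is the dimension of that face, known as the degrees of freedom of the fit (Meyer and Woodroofe, 2000). We repeatedly use

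$$\langle x-\Pi x,\Pi x-\theta\rangle\ge0\quad(\theta\in K),\qquad |\Pi x-\Pi y|^2\le\langle x-y,\Pi x-\Pi y\rangle. \tag{1}$$

Completing the square gives

$$C_t=\Big(\frac t{2\pi}\Big)^{D/2}\int e^{-t\operatorname{dist}(x,K)^2/2}\,dx, \tag{2}$$

and under $P_t$ the density of $\bar Y_t$ is proportional to the integrand.

As a function of $(t,Y_t)$, $\ln M_t$ has time derivative $-|\hat\theta_t|^2/2$ and Lipschitz space gradient $\hat\theta_t$. Itô's formula extends to such functions by mollification, and yields

$$d\ln M_t=\langle\hat\theta_t,dY_t\rangle-\frac12|\hat\theta_t|^2dt+\frac{d_t}{2t}\,dt. \tag{3}$$

Let $\mu_t$ and $\sigma_t^2$ be the mean and variance of $d_t$ under $P_t$. The following lemma collects known properties of intrinsic volumes. A proof is included in Appendix A.

**Lemma 1** *For a polytope,*

$$tR_t'=\mu_t/2,\qquad t\mu_t'=\sigma_t^2/2,\qquad \sigma_t^2\le\mu_t\le R_t .$$

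*In particular, $\mu_t$ and $R_t$ are nondecreasing, while $\mu_t/\sqrt t$ and $R_t/\sqrt t$ are nonincreasing.*

For a general convex $\Theta$, let $K_j$ be the convex hull of the first $j$ points of a dense sequence in $\Theta$. Indicating the model by a superscript, we have $M_t^{K_j}\uparrow M_t$. Hence $f_t^{K_j}\to f_t$ in $L^1$ and $R_t^{K_j}\uparrow R_t$. The two monotonicity properties of $R_t$ pass to the limit, so $R_t$ is continuous. By Dini's theorem, $R_t^{K_j}\to R_t$ uniformly on compact subintervals of $(0,\infty)$.

## 3. Unachievability of Minimax Regret

The main theorem is stated under the following growth condition. It holds if $R_n\asymp n^\alpha$ with $0<\alpha<1/2$, and it also allows logarithmic factors.

**Assumption 1** *There are $0<\alpha_1\le\alpha_2<1/2$ and $c_0\ge1$ such that $R_1>0$ and*

$$c_0^{-1}(T/t)^{\alpha_1}\le R_T/R_t\le c_0(T/t)^{\alpha_2}\qquad(1\le t\le T).$$

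The proof uses two lemmas. The first separates the NML distributions of nearby horizons.

**Lemma 2** *Given $0<\alpha_1\le\alpha_2<1/2$ and $c_0\ge1$, there are an integer $L\ge4$ and a constant $c_1>0$ with the following property. Suppose that a polytope and a real $N>0$ satisfy $R_N>0$ and*

$$R_t\le c_0R_N\max\{(t/N)^{\alpha_1},(t/N)^{\alpha_2}\}\qquad(N/L\le t\le LN). \tag{4}$$

*Then $\mu_N\ge c_1R_N$. Moreover, there are at least $c_1\sqrt{R_N}$ times $T_i\in[N,LN]$ and pairwise disjoint events $E_i\in\mathcal F_{T_i}$ such that $P_{T_i}(E_i)\ge1/2$.*

The proof is in Appendices B–D, and its idea is as follows. Fix an early time $s$ and consider

$$S_u=\sqrt u\,\langle\xi_u,\hat\theta_u-\hat\theta_s\rangle. \tag{5}$$

Under $P_T$, integration by parts shows that $\sqrt TS_T=\mu_T-d_s+O(\sqrt{\mu_T})$. We also show that $S_u$ changes little shortly before time $T$. In contrast, the curve $u\mapsto(\mu_u-d_s)/\sqrt u$ decreases, because $\mu_u$ grows more slowly than $\sqrt u$. The time at which $S_u$ meets this curve therefore identifies $T$.

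The second lemma separates horizons at different scales. Its proof is in Appendix E.

**Lemma 3** *Suppose that a polytope, times $t<T$ and a number $\ell\ge1$ satisfy $\mu_T\ge256\mu_t>0$ and $R_{4\ell^2T}\le\ell\mu_T/80$. Then there is an event $A_{t,T}\in\mathcal F_t$ such that*

$$P_t(A_{t,T}^c)+P_T(A_{t,T})\le c\,\ell^3\,\frac{(T/t)^2}{\mu_T},$$

*where $c$ is an absolute constant.*

**Theorem 4** *Let $\Theta$ be convex and satisfy Assumption 1. There are constants $c$ and $L$ such that, for every sufficiently large integer $N$ and every horizon-independent strategy $g$,*

*(a) $\Delta_n(g)\ge\frac12\ln R_n-c$ for some $n\in[N,LN]$;*

*(b) $\Delta_n(g)\ge\frac12\ln R_n+\ln\ln R_n-c$ for some $n\in[N,N^2]$.*

**Proof** Choose a polytope $K\subset\Theta$ with $R^K_t\ge R_t-1$ on $[1,N^3]$. For large $N$, it satisfies the inequalities of Assumption 1 on $[\sqrt N,N^3]$ with $2c_0$ in place of $c_0$. In this proof, $P_t$ and $\mu_t$ refer to $K$, and $L,c_1$ are the corresponding constants of Lemma 2.

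Let $T_i\in[N,N^2]$, let $E_i\in\mathcal F_{T_i}$ be disjoint, and put $n_i=\lceil T_i\rceil$. Since $R_t/\sqrt t$ is nonincreasing, for large $N$ we have

$$R_{n_i}-R^K_{T_i}\le1+R_{T_i}/(2T_i)\le2.$$

By definition, $g(x^{n_i})\ge e^{-\Delta_{n_i}(g)}M^K_{n_i}/C_{n_i}$. As $M^K$ is a submartingale and $g$ is a martingale, we obtain the Kraft-type inequality

$$\sum_ie^{-\Delta_{n_i}(g)}P_{T_i}(E_i)\le e^2\sum_i\mathbb E\big[g(x^{n_i})1_{E_i}\big]=e^2\sum_i\mathbb E\big[g(x^{N^2})1_{E_i}\big]\le e^2. \tag{6}$$

Applying (6) to the events of Lemma 2 proves (a), because $R_n\asymp R_N$ on $[N,LN]$.

For (b), put $\epsilon=\alpha_1/5$. Consider the blocks $[Q^kN,LQ^kN]$, $k\ge0$, that lie in $[N,N^{1+\epsilon}]$, where $Q>L$ is a large constant. Their number is of order $\ln N$. In block $k$, take $\lceil c_1(R^K_{Q^kN})^{1/2}\rceil$ of the times and events given by Lemma 2. The total number of times is $O(\sqrt{R_N}\,N^{\epsilon/4})$.

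Lemmas 1 and 2 give $c_1R_t^K\le\mu_t\le R^K_t$ throughout $[N,N^2]$. Hence, if $Q$ is large enough, $\mu_T\ge256\mu_t$ whenever $t<T$ lie in different blocks. Since $2\alpha_2<1$, a sufficiently large constant $\ell$ satisfies

$$R^K_{4\ell^2T}\le2c_0(2\ell)^{2\alpha_2}\mu_T/c_1\le\ell\mu_T/80 .$$

Lemma 3 thus applies to every such pair, with error $O(N^{2\epsilon}/R_N)$.

Intersect $E_i$ with $A_{T_i,T_j}$ for every $T_j$ in a later block, and with $A_{T_j,T_i}^c$ for every $T_j$ in an earlier block. The resulting events belong to $\mathcal F_{T_i}$ and are disjoint across all blocks. Each has lost $P_{T_i}$-probability at most

$$O\big(N^{9\epsilon/4}R_N^{-1/2}\big)=O(N^{-\alpha_1/20}),$$

so each retains probability at least $1/4$. By (6), $\sum_ie^{-\Delta_{n_i}(g)}\le4e^2$.

Let $x=\max_i\{\Delta_{n_i}(g)-\frac12\ln R_{n_i}\}$. Every block contributes at least a constant times $e^{-x}$ to the last sum, so $x\ge\ln\ln N-O(1)$. This proves (b), since $\ln\ln R_n=\ln\ln N+O(1)$ on $[N,N^2]$. ■

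The leading term does not require regular growth.

**Theorem 5** *Let $\Theta$ be convex, and suppose that $\rho=\limsup_n\ln R_n/\ln n$ lies in $(0,1/2)$. Then every horizon-independent strategy satisfies $\Delta_n(g)\ge\frac12\ln R_n-c$ for infinitely many $n$, where $c$ depends only on $\rho$.*

**Proof** We use the classical device of Pólya peaks. Choose $0<\alpha_1<\rho<\alpha_2<1/2$, and let $\omega(r)=\max\{r^{\alpha_1},r^{\alpha_2}\}$, which is submultiplicative. For $x\ge1$, the function $R_t/\omega(t/x)$ tends to zero as $t\to\infty$, so it attains its maximum over $t\ge1$ at some $N$. Then

$$R_t\le R_N\,\omega(t/x)/\omega(N/x)\le R_N\,\omega(t/N)\qquad(t\ge1).$$

Since $R_t/t^{\alpha_1}$ is unbounded, $N\to\infty$ as $x\to\infty$. For large $N$, the approximating polytope in the preceding proof satisfies (4) with $c_0=2$. Lemma 2 and (6) give the claim for some $n\in[N,LN+1]$. ■

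## 4. Achievability via Last-Step Continuation

We now construct a matching strategy. Let $f_n^-=\mathbb E[f_n|\mathcal F_{n-1}]$ be the marginal of the NML density on $x^{n-1}$. The ratio $q(x_n|x^{n-1})=f_n/f_n^-$ is the last-step minimax, or sequential NML, prediction (Takimoto and Warmuth, 2000; Rissanen and Roos, 2007). At each step, our strategy reserves mass only for the part of the new NML distribution that the previous one, continued by $q$, fails to cover.

**Lemma 6** *Let $w_1\ge w_2\ge\dots\ge0$, with $w_1>0$, and suppose that*

$$Z=w_1+\sum_{n\ge2}w_n\,\mathbb E(f_n^--f_{n-1})_+<\infty .$$

*Then some horizon-independent strategy satisfies $g(x^n)\ge w_nf_n/Z$ for all $n$. For a polytope, moreover,*

$$\mathbb E(f_n^--f_{n-1})_+\le\frac14\int_{n-1}^n\sigma_t\,\frac{dt}t. \tag{7}$$

**Proof** Put $h_1=w_1f_1$ and $h_n=w_n(f_n^--f_{n-1})_+\,q(x_n|x^{n-1})$. Regard $h_k$ as a finite measure on $x^k$, and extend it to infinite sequences by $q$. The sum of these measures has mass $Z$. Let $g$ be the normalized sum.

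The first $n$ measures together have density at least $w_nf_n$ on $x^n$. This follows by induction from

$$q(x_n|x^{n-1})\big\{w_{n-1}f_{n-1}+w_n(f_n^--f_{n-1})_+\big\}\ge w_nf_n.$$

For a polytope, (3) and Lemma 1 give

$$df_t=f_t\langle\hat\theta_t,dY_t\rangle+f_t\,\frac{d_t-\mu_t}{2t}\,dt.$$

The stochastic integral is a martingale because the polytope is bounded. Integrating over $[n-1,n]$, conditioning on $\mathcal F_{n-1}$, and using $\mathbb E_t(d_t-\mu_t)_+\le\sigma_t/2$ proves (7). ■

**Theorem 7** *Let $\Theta$ be any convex set with finite minimax regret, and put $\bar R_n=R_n+16$. There is a horizon-independent strategy such that, for all $n\ge1$,*

$$\Delta_n(g)\le\tfrac12\ln\bar R_n+\ln\ln\bar R_n+2\ln\ln\ln\bar R_n+3. \tag{8}$$

*Furthermore, for integers $1\le N'\le N$,*

$$\Lambda(N',N)\le\ln\Big(1+\frac14\int_{N'}^N\sqrt{R_t}\,\frac{dt}t\Big). \tag{9}$$

**Proof** For (9), start the construction of Lemma 6 at time $N'$, with weights one up to $N$ and zero afterwards. Use (7) and $\sigma_t^2\le R_t$ for the polytopes $K_j$, and let $j\to\infty$.

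For (8), write $\bar r=r+16$ and

$$\varphi(r)=\frac1{\bar r\,\ln\bar r\,(\ln\ln\bar r)^2},\qquad w_t=\sqrt{\bar R_t}\,\varphi(R_t).$$

Then $\int_0^\infty\varphi<1$, and $w_t$ is nonincreasing and at most $1/11$. We bound $\int w_t\sigma_t\,dt/t$ for a polytope.

Where $\mu_t\le1/2$, the fact that $d_t$ is an integer gives $\sigma_t^2\ge\mu_t-\mu_t^2\ge\mu_t/2$. Since $\sigma_t^2\,dt/t=2\,d\mu_t$, this range contributes at most

$$\frac1{11}\int_0^{1/2}2\sqrt{2/\mu}\,d\mu=\frac4{11}.$$

Where $\mu_t\ge1/2$, we have $\bar\mu_t\le33\mu_t$. Together with $\mu_t\le R_t$, this gives

$$w_t\sigma_t\le\frac{\varphi(R_t)}2\Big(\frac{\sigma_t^2\bar R_t}{\bar\mu_t}+\bar\mu_t\Big)\le\frac12\sigma_t^2\varphi(\mu_t)+\frac{33}2\mu_t\varphi(R_t).$$

By Lemma 1, this range contributes at most $\int\varphi(\mu_t)\,d\mu_t+33\int\varphi(R_t)\,dR_t\le34$.

It follows from (7) that $Z\le9$. Each partial sum defining $Z$ converges along $K_j$, so $Z\le9$ also holds for $\Theta$. Lemma 6 gives $\Delta_n(g)\le\ln(9/w_n)$, which implies (8). ■

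Combining the two directions also shows how much must be known about the horizon.

**Corollary 8** *Let $\Theta$ be convex and satisfy Assumption 1. Then*

$$\Lambda(1,N)=\tfrac12\ln R_N+O(1),\qquad \min_g\,\limsup_{n\to\infty}\frac{\Delta_n(g)-\frac12\ln R_n}{\ln\ln R_n}=1 .$$

*For fixed $\varepsilon>0$, the least number of strategies such that each $n\le N$ is served by one of them with excess regret at most $\varepsilon$ is of order $\sqrt{R_N}$.*

**Proof** Assumption 1 gives $\int_1^N\sqrt{R_t}\,dt/t=O(\sqrt{R_N})$. The two formulas follow from Theorems 4 and 7, with Theorem 4(a) applied at $\lfloor N/L\rfloor$.

For the last statement, divide $[1,N]$ into $O(\sqrt{R_N})$ intervals on each of which this integral is at most $4\varepsilon$, and apply (9). Conversely, by (6), a single strategy serves at most $2e^{2+\varepsilon}$ of the times supplied by Lemma 2 at $\lfloor N/L\rfloor$. ■

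Thus $\frac12\log_2R_N+O(1)$ bits of information about the horizon are necessary and sufficient for bounded excess regret. By (9), knowing $n$ to within $o(n/\sqrt{R_n})$ suffices for asymptotic minimaxity.

## 5. Examples

We first apply the results to standard function classes, and then examine the hypotheses.

### 5.1 Classes with Polynomial Entropy

Suppose that the covering numbers of $\Theta$ satisfy $\ln\mathcal N(\Theta,r)\asymp r^{-p}$ as $r\to0$, with $0<p<2$. Theorem 1.3 of Mourtada (2023), applied to $\sqrt n\,\Theta$, gives

$$R_n\asymp\inf_{r>0}\big\{\sqrt n\,w(r)+\ln\mathcal N(\Theta,r)\big\}$$

with dimension-free constants. Here $w(r)$ is the supremum of the Gaussian widths of the intersections of $\Theta$ with balls of radius $r$ centered in $\Theta$. The inequalities of Dudley and Sudakov give $w(r)\asymp r^{1-p/2}$, so $R_n\asymp n^{p/(p+2)}$.

Every convex class of this kind satisfies Assumption 1. In the sense of Corollary 8, its optimal horizon-independent regret is

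$$R_n+\frac p{2(p+2)}\ln n+(1+o(1))\ln\ln n .$$

The classical entropy exponents give the following values.

| Class in the white noise model | Order of $R_n$ | $\Lambda(1,N)$, up to $O(1)$ |
|---|---|---|
| Sobolev or Hölder ball on $[0,1]^k$, smoothness $s>k/2$ | $n^{k/(2s+k)}$ | $\frac{k}{4s+2k}\ln N$ |
| Monotone functions $[0,1]\to[0,1]$ | $n^{1/3}$ | $\frac16\ln N$ |
| Convex functions $[0,1]\to[0,1]$ | $n^{1/5}$ | $\frac1{10}\ln N$ |

### 5.2 Necessity of the Hypotheses

Write $z_i(t)=Y_{t,i}/\sqrt t$, and let $\bar\Phi$ be the standard normal tail. In logarithmic time, $z_i$ is a stationary Ornstein–Uhlenbeck process. By Pickands (1969), for fixed $h>0$,

$$\Pr\Big(\sup_{T\le t\le e^hT}z_i(t)>u\Big)\sim\frac h2u^2\bar\Phi(u)\qquad(u\to\infty). \tag{10}$$

*Convexity.* Without it, no coefficient smaller than one can replace $\frac12$ in (8). Take $\Theta=\{\varepsilon e_1,\dots,\varepsilon e_k\}$, so that $R_n\le\ln k$. Rescale time so that the parameters are unit vectors and the observation times are multiples of $\varepsilon^2$. Then $M_t=\exp(\sqrt t\max_iz_i(t)-t/2)$.

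Define $\lambda$ by $k\bar\Phi(\lambda)=1$, and fix $0<\beta<\beta'<1$. Since $\bar\Phi(\lambda+x)\le e^{-\lambda x}/k$ for $x\ge0$,

$$C_t\le e^{\lambda\sqrt t-t/2}/(1-\beta')\qquad(\sqrt t\le\beta'\lambda).$$

Stop at the first observation time with $\beta\lambda\le\sqrt t\le\beta'\lambda$ and $\max_iz_i(t)>\lambda+2\lambda^{-1}\ln\lambda$. By (10), the reference probability of stopping is bounded away from zero when $k$ is large and $\varepsilon$ is small enough. At that time $f_t\ge(1-\beta')\lambda^{2\beta}$. Since $\lambda^2\sim2\ln k$, optional stopping gives $\sup_n\Delta_n(g)\ge\beta\ln\ln k-O(1)$ for every $g$.

*The exponent $0$.* For a fixed polytope, (11) below gives $\sigma_t^2=O(t^{-1/2})$. Lemma 6 with constant weights then gives bounded excess regret.

*The exponent $1/2$.* Index the coordinates by $i\ge3$, and let

$$\Theta=\Big\{\theta\ge0:\sum_i\lambda_i\theta_i\le1\Big\},\qquad\lambda_i^2=2\ln i+4\ln\ln i.$$

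Then

$$\sqrt t\le\ln M_t\le\sqrt t+\tfrac12\sum_i(z_i(t)-\lambda_i)_+^2 .$$

The left inequality follows by taking $\theta=e_i/\lambda_i$, since $\limsup_iz_i(t)/\lambda_i=1$ almost surely. The right one follows by adding $\sqrt t(1-\sum_i\lambda_i\theta_i)$ to the log-likelihood and maximizing each coordinate separately.

By (10) and integration of the tail,

$$\mathbb E\sup_{T\le t\le2T}e^{(z_i(t)-\lambda_i)_+^2/2}=1+O(e^{-\lambda_i^2/2}),$$

and the error terms are summable in $i$. Hence $R_n=\sqrt n+O(1)$ and $\mathbb E\max_{n\le N}f_n=O(\ln N)$. The density on $x^N$ proportional to $\max_{n\le N}f_n$ shows that $\Lambda(1,N)\le\ln\ln N+O(1)$, which is far below $\frac12\ln R_N$.

## 6. Conclusions

In convex Gaussian models with polynomially growing regret below $\sqrt n$, no horizon-independent strategy comes within a constant of the minimax regret. The least possible excess is $\frac12\ln R_n+(1+o(1))\ln\ln R_n$, and to this accuracy it depends on the model only through $R_n$. The leading term is the usual cost of coding one more parameter. That parameter is the horizon, which the data determine to relative accuracy $R_n^{-1/2}$.

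Our bounds agree up to $O(1)$ when the horizon is bounded by a known $N$, and up to $O(\ln\ln\ln R_n)$ otherwise. Closing the latter gap remains open. So do the cases of polylogarithmic regret and of convex classes of non-Gaussian densities. We have not addressed the computational cost of the strategy in Theorem 7.

## Appendix A. Proof of Lemma 1

**Proof** The points that project to the relative interior of a $j$-dimensional face form the orthogonal sum of that interior and its normal cone. Their contribution to (2) is $(t/2\pi)^{j/2}$ times the volume of the face times its external angle. Summing over faces gives

$$C_t=\sum_jV_j(t/2\pi)^{j/2},\qquad p_j:=P_t(d_t=j)=V_j(t/2\pi)^{j/2}/C_t, \tag{11}$$

where $V_j$ is the $j$th intrinsic volume of $K$. Thus $C_t$ is a Wills functional (Hadwiger, 1975; Vitale, 1996; Mourtada, 2023), and $d_t$ is distributed as the intrinsic volume random variable of Lotz et al. (2020). Differentiating (11) gives the two identities.

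Chevet (1976) and McMullen (1991) proved that $jV_j^2\ge(j+1)V_{j+1}V_{j-1}$. Hence $r(j)=(j+1)p_{j+1}/p_j$ is nonincreasing on the support of $d_t$. By Chebyshev's association inequality,

$$\mathbb E_t[d_t(d_t-1)]=\mathbb E_t[d_t\,r(d_t)]\le\mu_t\,\mathbb E_t\,r(d_t)=\mu_t^2 .$$

Therefore $\sigma_t^2\le\mu_t$, and $\mu_t/\sqrt t$ is nonincreasing. It follows that $R_t=\int_0^t\mu_u\,du/(2u)\ge\mu_t$, and so $R_t/\sqrt t$ is nonincreasing. ■

## Appendix B. Moment Estimates under the NML Distribution

In the remaining appendices the model is a polytope. We use a standard integration by parts formula, whose Gaussian case is due to Stein (1981); see also Bellec and Zhang (2021).

**Lemma 9** *Let $X$ have a log-concave density $e^{-V}$, with $\nabla V$ being $\lambda$-Lipschitz. Let $v=v_1-v_2$, where the $v_i$ are bounded Lipschitz vector fields whose Jacobians are symmetric and lie between $0$ and $I$ almost everywhere. Then $\Gamma=\langle\nabla V,v\rangle-\operatorname{div}v$, evaluated at $X$, has mean zero, and*

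$$\mathbb E\Gamma^2\le\mathbb E\big[\lambda|v|^2+\operatorname{div}v_1+\operatorname{div}v_2\big].$$

**Proof** By mollification we may assume that the $v_i$ are smooth with bounded derivatives. Integration by parts gives $\mathbb E[\Gamma F]=\mathbb E\langle v,\nabla F\rangle$ for $F=1$ and for $F=\Gamma$. The first choice gives mean zero. The second, after integrating $\langle\nabla V,(\nabla v)v\rangle$ by parts once more, gives

$$\mathbb E\Gamma^2=\mathbb E\big[\langle v,\nabla^2V\,v\rangle+\operatorname{tr}((\nabla v)^2)\big].$$

Finally, $\operatorname{tr}((A-A')^2)\le\operatorname{tr}A+\operatorname{tr}A'$ when $0\preceq A,A'\preceq I$. ■

We need both a backward and a forward description of $P_T$.

Under the reference law, $\bar Y_u$ is a Brownian motion in the time $1/u$, and $f_T$ depends only on $\bar Y_T$. Hence, under $P_T$ and for $t<u\le T$, the increment $\bar Y_t-\bar Y_u$ has law $N(0,(1/t-1/u)I)$ and is independent of $\bar Y_u$.

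For the forward description, let $H_u=\mathbb E[M_T|\mathcal F_u]$. This is a function of $Y_u$ with logarithmic gradient

$$m_u=\mathbb E_T[\hat\theta_T|\mathcal F_u]\in K.$$

By Girsanov's theorem, $dY_u=m_u\,du+dB_u$, where $B$ is a Brownian motion under $P_T$.

Below, $\|\cdot\|$ is the $L^2(P_T)$ norm.

**Lemma 10** *Let $0<t<u\le T$. The following hold under $P_T$.*

*(i) Put $\zeta=\bar Y_t-\bar Y_u$, $\eta=1/t-1/u$ and $v=\hat\theta_t-\hat\theta_u$. Then $\langle\zeta,v\rangle/\eta-d_t$ has mean zero and second moment at most $2\mathbb E_Td_t$. Also $\mathbb E_T|v|^2\le\eta\,\mathbb E_Td_t$.*

*(ii) We have $\mathbb E_Td_t\le\mu_T$ and*

$$\|(d_t-\mu_T)_+\|\le\big\|T\langle\xi_T,\hat\theta_T-\hat\theta_t\rangle-\mu_T+d_t\big\|\le3\sqrt{\mu_TT/t}.$$

*(iii) If $T\ge2t$, then $\mathbb E_Td_t\le2R_{2t}$.*

*(iv) We have $\mathbb E_T\int_t^T|m_u-\hat\theta_u|^2du\le\frac14\mu_T\ln^2(T/t)$.*

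**Proof** (i) Condition on $\bar Y_u$ and apply Lemma 9 to the Gaussian vector $\zeta$. The zero mean and (1) give $\mathbb E_T|v|^2\le\mathbb E_T\langle\zeta,v\rangle=\eta\,\mathbb E_Td_t$. The bound on the second moment follows.

(ii) Take $u=T$, condition on $\zeta$, and apply Lemma 9 to $\bar Y_T$ with the field $x\mapsto\Pi(x)-\Pi(x+\zeta)$. It shows that

$$\Gamma=T\langle\xi_T,\hat\theta_T-\hat\theta_t\rangle-d_T+d_t$$

has mean zero. The inner product is nonnegative by (1). This gives $\mathbb E_Td_t\le\mu_T$ and the first displayed inequality. Lemma 9 and (i) then give $\|\Gamma\|^2\le(T/t+1)\mu_T$. Adding $\|d_T-\mu_T\|\le\sqrt{\mu_T}$ to $\|\Gamma\|$ proves the second.

(iii) Take $u=T$ again. By (i),

$$\tfrac12\mathbb E_Td_t\le\mathbb E_T\Big[\frac{\langle\zeta,v\rangle}\eta-\frac{|v|^2}{2\eta}\Big].$$

Given $\bar Y_T$, the supremum of the bracket over $v\in K-\hat\theta_T$ is distributed as $\ln M_{1/\eta}$ for a translate of $K$ under the reference law. By Jensen's inequality and the translation invariance of (2), its mean is at most $R_{1/\eta}\le R_{2t}$.

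(iv) Subtract $d\ln H_u=\langle m_u,dY_u\rangle-\frac12|m_u|^2du$ from (3), integrate over $[t,T]$, and use $H_T=M_T$. This gives

$$\mathbb E_T\ln\frac{H_t}{M_t}=\int_t^T\frac{\mathbb E_Td_u}{2u}\,du-\frac12\mathbb E_T\int_t^T|m_u-\hat\theta_u|^2du.$$

The left side is $R_T-R_t$ plus the Kullback–Leibler divergence of $P_T|_{\mathcal F_t}$ from $P_t$. It is therefore at least $\int_t^T\mu_u\,du/(2u)$. By (ii), the quantity in (iv) is at most $\int_t^T(\mu_T-\mu_u)\,du/u$. Lemma 1 gives $\mu_T-\mu_u\le\frac12\mu_T\ln(T/u)$, which completes the proof. ■

## Appendix C. An Almost Conserved Quantity

The next lemma controls the statistic $S_u$ of (5). Its proof combines forward and backward martingale decompositions, in the manner of Lyons and Zheng (1988).

**Lemma 11** *Let $T\ge2s$, $0<\delta_0\le1/2$ and $0<\kappa<1$. Under $P_T$ there are random variables $\Xi\ge0$ and $U_t$ with*

$$\mathbb E_T\Xi\le2\mu_T\sqrt{\delta_0T/s},\qquad\|U_t\|\le\frac3\kappa\sqrt{\mu_TT/s},$$

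*such that, for each $t=Te^{-\delta}$ with $0<\delta\le\delta_0$, almost surely on $\{d_s\le\kappa^2\mu_T\}$,*

$$\sqrt T(S_t-S_T)\le\delta(\kappa\mu_T+\Xi)+U_t .$$

**Proof** Condition on $\mathcal F_s$, and let $h(x)=\langle x-\Pi x,\Pi x-\hat\theta_s\rangle$. Since $\nabla\Pi(x)(x-\Pi x)=0$ almost everywhere, $h$ is Lipschitz, and almost everywhere

$$\nabla h(x)=(I-\nabla\Pi(x))(\Pi x-\hat\theta_s),\qquad h(x)=\langle x-\Pi x,\nabla h(x)\rangle.$$

We have $S_u=F(u,Y_u)$ for $F(u,y)=\sqrt u\,h(y/u)$. Put $v_u=\hat\theta_s-\hat\theta_u$. At $(u,Y_u)$, differentiation gives

$$G_u:=\nabla_yF=-u^{-1/2}(I-J_u)v_u,\qquad\partial_uF=-\tfrac12\langle G_u,\hat\theta_u+\bar Y_u\rangle. \tag{12}$$

Forward in time, $Y$ has drift $m_u$. Given also $Y_T$, it is a Brownian bridge on $[s,T]$. Its time reversal therefore has drift $-b_u$, where $b_u=(Y_u-Y_s)/(u-s)$.

Replace $h$ by a mollification, apply Itô's formula on $[t,T]$ in each direction of time, and subtract. The Laplacian terms cancel, and the remaining drift is $2\partial_uF+\langle\nabla_yF,m_u+b_u\rangle$. The mollified gradients are bounded and converge almost everywhere, and $Y_u$ has a conditional density. We can thus remove the mollification by dominated convergence and the Itô isometry. By (12), the result is

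$$2(S_T-S_t)=\int_t^T\langle G_u,m_u-\hat\theta_u\rangle\,du+\int_t^T\langle G_u,b_u-\bar Y_u\rangle\,du+\mathcal M_t-\mathcal M_t', \tag{13}$$

where $\mathcal M_t$ and $\mathcal M'_t$ are the forward and backward Brownian integrals of $G$. By Lemma 10(i) and (ii),

$$\|\mathcal M_t\|^2=\|\mathcal M'_t\|^2=\int_t^T\mathbb E_T|G_u|^2du\le\delta\mu_T/s. \tag{14}$$

The first integral in (13) contributes at most $\delta\,\Xi$ to $\sqrt T(S_t-S_T)$, where

$$\Xi=\frac{\sqrt T}2\int_{Te^{-\delta_0}}^T\frac{|G_u|\,|m_u-\hat\theta_u|}{\ln(T/u)}\,du.$$

Let $\delta_k=2^{-k}\delta_0$. By the Cauchy–Schwarz inequality, (14) and Lemma 10(iv), the range $\delta_k/2<\ln(T/u)\le\delta_k$ contributes at most $\frac12\mu_T\sqrt{\delta_kT/s}$ to $\mathbb E_T\Xi$. Summing over $k\ge0$ gives the stated bound on $\mathbb E_T\Xi$.

For the second integral, put $\zeta_u=\bar Y_s-\bar Y_u$ and $\eta_u=1/s-1/u$. Then $b_u-\bar Y_u=-\zeta_u/(u\eta_u)$. Since $\langle v_u,\zeta_u\rangle\ge|v_u|^2\ge0$,

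$$-u^{3/2}\langle G_u,b_u-\bar Y_u\rangle\le\frac{|v_u|\,|J_u\zeta_u|}{\eta_u}\le\frac{\langle v_u,\zeta_u\rangle}{2\kappa\eta_u}+\frac{\kappa|J_u\zeta_u|^2}{2\eta_u}\le\frac{d_s}{2\kappa}+\frac{\kappa\mu_T}2+e_u,$$

where

$$e_u=\frac1{2\kappa}\Big|\frac{\langle v_u,\zeta_u\rangle}{\eta_u}-d_s\Big|+\frac\kappa2\Big|\frac{|J_u\zeta_u|^2}{\eta_u}-d_u\Big|+\frac\kappa2(d_u-\mu_T)_+ .$$

Given $\bar Y_u$, the variable $|J_u\zeta_u|^2/\eta_u$ is chi-squared with $d_u$ degrees of freedom. Together with Lemma 10(i) and (ii), this gives $\|e_u\|\le4\sqrt{\mu_T}/\kappa$.

Since $\sqrt{T/u}\le2$, on $\{d_s\le\kappa^2\mu_T\}$ the second integral contributes at most $\delta\kappa\mu_T+\int_t^Te_u\,du/u$ to $\sqrt T(S_t-S_T)$. The lemma follows from (14) with

$$U_t=\int_t^Te_u\,\frac{du}u+\frac{\sqrt T}2|\mathcal M_t-\mathcal M'_t|.\qquad■$$

## Appendix D. Proof of Lemma 2

**Proof** *Constants.* Put

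$$\beta=\tfrac12\big(\alpha_2+\tfrac12\big),\qquad\kappa=\tfrac14\big(\tfrac12-\beta\big),\qquad L_1=(2c_0)^{1/\alpha_1}\ge4.$$

Choose an integer $L\ge L_1$ so large that

$$c_0(\ln L_1)L^{\alpha_2-\beta}\le1/e,\qquad2c_0(\ln L_1)(2/L)^{\alpha_1}\le\kappa^2/10 .$$

Set $s=N/L$, $\delta_0=(\kappa/(20L))^2$ and $\mu=\mu_N$. By (4) and Lemma 1,

$$R_N/2\le R_N-R_{N/L_1}\le\tfrac12\mu\ln L_1.$$

Thus $\mu\ge R_N/\ln L_1$, which is the first claim. Using (4) again,

$$\mu_{LN}\le R_{LN}\le L^\beta\mu/e,\qquad2R_{2s}\le\kappa^2\mu/10. \tag{15}$$

For $T\in[N,LN]$ we have $\mu\le\mu_T\le\sqrt L\,\mu$ and $T/s\le L^2$. Lemma 10(iii), Lemma 11 and Markov's inequality show that the event

$$\Omega_T=\{d_s\le\kappa^2\mu_T,\ \Xi\le\kappa\mu_T\}$$

has $P_T$-probability at least $0.8$.

Define the $\mathcal F_u$-measurable statistic $Z_u=\sqrt uS_u-\mu_u+d_s$. By Lemmas 10(ii) and 11,

$$\|Z_T\|+\|U_t\|\le c_2\sqrt\mu,\qquad c_2=6L^{5/4}/\kappa. \tag{16}$$

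*The times.* Let $\nu=10c_2/\kappa$. For integers $0\le i\le\sqrt\mu/\nu$, let $T_i$ be the first $t\ge N$ at which

$$\mu_t(N/t)^\beta=\mu\exp(-i\nu/\sqrt\mu).$$

By (15) and continuity, these times exist, increase with $i$, and lie in $[N,LN]$. If $i<j$ and $\delta=\ln(T_j/T_i)$, then

$$1\le\mu_{T_j}/\mu_{T_i}=\exp\big(\beta\delta-(j-i)\nu/\sqrt\mu\big).$$

Consequently,

$$\delta\ge(j-i)\nu/\sqrt\mu,\qquad e^{\delta/2}\mu_{T_i}-\mu_{T_j}\ge4\kappa\delta\mu_{T_j}. \tag{17}$$

Some interval of logarithmic length $\delta_0$ contains at least $\sqrt\mu/(\nu\lceil\delta_0^{-1}\ln L\rceil)$ of these times. We keep only those. Their number is at least $c_1\sqrt{R_N}$ for a suitable $c_1\le1/\ln L_1$.

*The events.* With all indices restricted to the retained times, put

$$F_i=\{Z_{T_i}\ge-\kappa\nu\sqrt\mu/4\},\qquad E_j=F_j\setminus\bigcup_{i<j}F_i.$$

The events $E_j\in\mathcal F_{T_j}$ are disjoint. Fix $T=T_j$. Chebyshev's inequality and (16) give $P_T(F_j^c)\le0.16$.

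For $t=T_i=Te^{-\delta}$ with $i<j$, we have the identity

$$e^{\delta/2}Z_t=Z_T+\sqrt T(S_t-S_T)-(e^{\delta/2}\mu_t-\mu_T)+(e^{\delta/2}-1)d_s.$$

On $\Omega_T$, Lemma 11 and (17) therefore give

$$e^{\delta/2}Z_t\le Z_T+U_t+\delta\mu_T(2\kappa-4\kappa+\kappa^2)\le Z_T+U_t-\kappa\nu(j-i)\sqrt\mu.$$

On $\Omega_T\cap F_i$ the left side is at least $-\kappa\nu\sqrt\mu/2$, so that $Z_T+U_t\ge\kappa\nu(j-i)\sqrt\mu/2$. By (16), this has probability at most $0.04/(j-i)^2$. Summing over $i$,

$$P_T(E_j)\ge1-0.2-0.16-0.04\,\pi^2/6>1/2.\qquad■$$

## Appendix E. Proof of Lemma 3

**Proof** Put $\mu=\mu_T$ and $\rho=\sqrt{t/T}$. Lemma 1 and the hypothesis give $\rho\le1/256$. All implied constants in this proof are absolute.

Write the forward drift of $P_T$ at time $t$ as $m_t=m(\bar Y_t)$. Under $P_T$, the density $e^{-V}$ of $\bar Y_t$ satisfies $\nabla V(x)=t(x-m(x))$. This density is log-concave, being the convolution of a log-concave density with a Gaussian. Also, $H_t$ is log-convex in $Y_t$, being an average of log-convex functions. Hence $0\preceq\nabla m\preceq I$.

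Define

$$X=t\langle\xi_t,\hat\theta_t-m_t\rangle\ge0,\qquad W=t|\hat\theta_t-m_t|^2,\qquad F=\{d_t\le\mu/128\}.$$

Since $\sigma_t^2\le\mu_t\le\mu/256$, we have $P_t(F^c)=O(1/\mu)$.

*Step 1: under $P_T$, $X$ is large on $F$.* Write $\bar Y_t=\bar Y_T+rz$, where $r^2=1/t-1/T$ and $z$ is standard Gaussian and independent of $\bar Y_T$. Put $r'=T^{-1/2}$ and

$$v=\hat\theta_t-\hat\theta_T,\qquad v'=\Pi(\bar Y_T+r'z)-\hat\theta_T,\qquad k=\frac{\langle z,v\rangle}r,\qquad k'=\frac{\langle z,v'\rangle}{r'} .$$

By (1), we have $|v|^2\le r^2k$ and $|v'|^2\le r'^2k'$. We also have $\langle\xi_T+r'z-v',v'\rangle\ge0$, which implies $-T\langle\xi_T,v'\rangle\le k'$.

The pair $(\bar Y_T,\bar Y_T+r'z)$ has the law of $(\bar Y_T,\bar Y_{T/2})$. Adding the statistics of Lemma 10(i) and (ii) at time $T/2$ gives

$$\big\|k'-T\langle\xi_T,v'\rangle-\mu\big\|=O(\sqrt\mu).$$

Hence $k'\ge\mu/4$ except with probability $O(1/\mu)$. Since $\|k-d_t\|=O(\sqrt\mu)$, we also have $k\le\mu/64$ on $F$, except with probability $O(1/\mu)$.

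When both bounds hold, (1) and $r'\le r/4$ give

$$\langle\xi_t,v\rangle\ge\langle\xi_t,v'\rangle=\langle\xi_T+rz-v,v'\rangle\ge-r'^2k'+rr'k'-rr'\sqrt{kk'}\ge\tfrac12rr'k'.$$

In that case $t\langle\xi_t,v\rangle\ge\rho\mu/10$.

Now $X$ is the conditional mean, given $\mathcal F_t$, of the nonnegative variable $t\langle\xi_t,v\rangle$. If $X<\rho\mu/20$, this variable is below $\rho\mu/10$ with conditional probability at least $1/2$. Therefore

$$P_T\big(F\cap\{X<\rho\mu/20\}\big)=O(1/\mu). \tag{18}$$

*Step 2: under $P_t$, a large $X$ forces a large $W$.* For $\lambda>0$, the map

$$\Psi(x)=\frac{x+\lambda m(x)}{1+\lambda}$$

is injective and has Jacobian determinant at least $(1+\lambda)^{-D}$. Comparing $\Psi(x)$ with $\Pi x$ gives

$$(1+\lambda)\operatorname{dist}(\Psi(x),K)\le\big|x-\Pi x-\lambda(\Pi x-m(x))\big|.$$

Changing variables by $\Psi$ in (2), at time $(1+\lambda)^2t$, we obtain

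$$\mathbb E_t\exp(\lambda X-\lambda^2W/2)\le C_{(1+\lambda)^2t}/C_t .$$

Take $\lambda=\ell/\rho$. Then $(1+\lambda)^2t\le4\ell^2T$, so the right side is at most $e^{\ell\mu/80}$. With $\omega=\rho^2\mu/(20\ell)$, Markov's inequality gives

$$P_t(X\ge\rho\mu/20,\ W\le\omega)\le e^{-\ell\mu/80}=O(1/\mu). \tag{19}$$

*Step 3: a large $W$ distinguishes the two laws.* We first bound $W$. By (1), the likelihood of $\hat\theta_T$ up to time $t$ is at most $M_te^{-t|v|^2/2}$. Hence $M_Te^{t|v|^2/2}$ is at most $M_t$ times the maximized likelihood of the increments on $[t,T]$. It follows that

$$\mathbb E_T\big[e^{t|v|^2/2}\,\big|\,\mathcal F_t\big]\le M_tC_{T-t}/H_t\le C_T.$$

Jensen's inequality gives $W\le2R_T\le\ell\mu$ almost surely. This holds under both laws, as they are equivalent on $\mathcal F_t$.

Let $\Gamma=X-d_t+\operatorname{div}m(\bar Y_t)$. Apply Lemma 9 to $\bar Y_t$ with the field $\Pi-m$, once under each law. It shows that $\Gamma$ has mean zero under $P_t$, and that $\Gamma+W$ has mean zero under $P_T$. Since $X,W\ge0$, under either law the mean of $\operatorname{div}m$ is at most the mean of $d_t$, which is at most $\mu$. The second-moment bound of Lemma 9 thus gives

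$$\mathbb E_t\Gamma^2\le3\ell\mu,\qquad\mathbb E_T(\Gamma+W)^2\le3\ell\mu. \tag{20}$$

Finally, define

$$A_{t,T}=F\cap\{X<\rho\mu/20\ \text{ or }\ W>\omega\}\cap\{\Gamma\ge-\omega/2\}.$$

By (19) and (20), $P_t(A_{t,T}^c)\le O(1/\mu)+12\ell\mu/\omega^2$. On $A_{t,T}$, either the event in (18) occurs or $\Gamma+W>\omega/2$. Hence $P_T(A_{t,T})$ obeys the same bound. Since $\ell\mu/\omega^2=400\,\ell^3(T/t)^2/\mu$, the lemma follows. ■
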